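# A short proof of local existence for the master equation in the smooth case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Bessi's version of the Gangbo–Święch theorem on short time existence for the first order master equation on the torus, with quadratic Hamiltonian and $C^3$ data of convolution type. The population and one test particle are found together, by a single contraction. The words "of class $C^2$" in Bessi's statement need a correction, since in the Fréchet sense on $L^2$ they force the value functions to be constant in that variable. We prove that the value functions are $C^2$ in the Fréchet sense on $L^\infty$ and in the Gâteaux sense on $L^2$. The same holds for the optimal curves, whose second derivatives in $L^2$ directions lie in $L^1$.

## Introduction

In a mean field game, each of a continuum of players minimizes a cost which depends on the others only through their distribution. The master equation governs the optimal cost of one player as a function of time, of the player's position and of that distribution. Gangbo and Święch [8] solved it for short times in a deterministic model on the torus $\mathbb T^d$. Bessi [4] gave a second proof, in which a distribution is represented by a map having it as its law, an idea of Lions [6]. Our aim is to shorten that proof.

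Let $Q=[0,1)^d$ with Lebesgue measure and let $M=L^2(Q,\mathbb R^d)$. Functions on $\mathbb T^d$ are identified with periodic functions on $\mathbb R^d$. The data are $\phi,U^0,U^1\in C^3(\mathbb T^d)$, with $\phi$ and $U^1$ even. A population $\sigma\in M$ has potential and final cost
$$\hat{\mathcal F}(\sigma)=\frac12\iint\phi(\sigma(x)-\sigma(x'))\,dx\,dx',\qquad 
\hat{\mathcal U}_0(\sigma)=\iint\Big[U^0(\sigma(x))+\frac12U^1(\sigma(x)-\sigma(x'))\Big]dx\,dx'.$$
Those of a single particle at $q$ are
$$\hat F(q,\sigma)=\int\phi(q-\sigma(x))\,dx,\qquad \hat u_0(q,\sigma)=U^0(q)+\int U^1(q-\sigma(x))\,dx .$$
We write $\nabla$ for the gradient in $q$ and $D$ for the gradient in $M$. We let $L^2_{\mathbb Z}=L^2(Q,\mathbb Z^d)$, and we let $H$ be the group of bi-measurable, measure-preserving bijections of $Q$.

One point of [4, Theorem 1] has to be corrected. It asserts $C^2$ dependence on the variable in $M$, and in the Fréchet sense this is false whenever $\hat{\mathcal U}_0$ is not constant (Remark 1 in section 4). Obstructions of this kind were pointed out by Gangbo and Mészáros [9, Appendix A]. We prove instead that the maps in question are *regular*, as the data are. The definition is in section 1, and it implies the following.

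* A regular map is Fréchet $C^2$ when $L^2$ is replaced by $L^\infty$ in its domain and range.
* On the whole of $M$ it has first and second directional derivatives, jointly continuous in the point and the directions. For maps with values in $M$, or in curves of $M$, the second derivative is taken in $L^1$. It need not lie in $M$ (Remark 2).
* A real-valued regular map is Fréchet $C^1$ on $M$, with locally Lipschitz gradient.

The $C^3$ regularity of $\hat F$ and $\hat u_0$ is adjusted in the same way. All the other assertions of [4, Theorem 1] are unchanged.

**Theorem 1.** *Let $\phi,U^0,U^1\in C^3(\mathbb T^d)$, with $\phi$ and $U^1$ even. There is $T>0$, depending only on bounds for their first and second derivatives, such that the following holds for $t\in[-T,0]$ and $\psi\in M$.*

*1) The minimum*
$$\hat{\mathcal U}(t,\psi)=\min\Big\{\int_t^0\Big[\frac12\|\dot\sigma_s\|_M^2-\hat{\mathcal F}(\sigma_s)\Big]ds+\hat{\mathcal U}_0(\sigma_0)\ :\ \sigma\in AC([t,0],M),\ \sigma_t=\psi\Big\}\tag{1}$$
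*is attained on exactly one curve $\sigma^{(t,\psi)}$. This curve extends to $[-T,0]$ as a solution of the Euler–Lagrange equation.*

*2) The maps $(t,\psi)\mapsto\sigma^{(t,\psi)}\in C^2([-T,0],M)$ and $\hat{\mathcal U}$ are regular. For $\rho\in H$ and $\zeta\in L^2_{\mathbb Z}$,*
$$\sigma^{(t,\psi\circ\rho+\zeta)}=\sigma^{(t,\psi)}\circ\rho+\zeta,\qquad\hat{\mathcal U}(t,\psi\circ\rho+\zeta)=\hat{\mathcal U}(t,\psi).$$

*3) The functions $\hat F,\hat u_0$ are Fréchet $C^3$ on $\mathbb T^d\times L^\infty$, and $\hat F,\hat u_0,\nabla\hat F,\nabla\hat u_0$ are regular. The function*
$$u(t,q,\psi)=\min\Big\{\int_t^0\Big[\frac12|\dot y_s|^2-\hat F(y_s,\sigma_s^{(t,\psi)})\Big]ds+\hat u_0(y_0,\sigma_0^{(t,\psi)})\ :\ y\in AC([t,0],\mathbb T^d),\ y_t=q\Big\}\tag{2}$$
*is regular, $\mathbb Z^d$-periodic in $q$, and invariant under $H$ and $L^2_{\mathbb Z}$ in $\psi$. On $[-T,0]\times\mathbb T^d\times M$ it solves the master equation*
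$$-\partial_tu(t,q,\psi)+\frac12|\nabla u(t,q,\psi)|^2+\hat F(q,\psi)+\big\langle\nabla u(t,\psi(\cdot),\psi),Du(t,q,\psi)\big\rangle_M=0.\tag{3}$$

*4) If $\psi$ has an absolutely continuous law, so does $\sigma_s^{(t,\psi)}$ for every $s\in[-T,0]$.*

*5) The curve $\sigma=\sigma^{(t,\psi)}$ has a representative such that, for a.e. $x\in Q$ and all $s\in[-T,0]$,*
$$\dot\sigma_s(x)=-\nabla u(s,\sigma_s(x),\sigma_s),$$
*and $s\mapsto\sigma_s(x)$ is the unique minimizer in (2) for $q=\psi(x)$.*

The proof treats the pair (particle, population) as one unknown, which solves one boundary value problem. This problem is a contraction in $L^\infty$, $L^2$ and $L^1$ at once. The first norm lets us use the ordinary implicit function theorem, and the other two carry the derivatives over to $M$. Minimality follows by expanding the action, and (3) by differentiating it along a solution.

This removes several steps of [4]: the gluing of local inverses by monodromy, the verification through the Hamilton–Jacobi equation, the second construction for the single particle, and the Jacobian estimate. Nor do we need the approximation by Dirac masses used in [8] and in Mayorga's extension to general Hamiltonians [12].

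Several ingredients are borrowed. The closest work is that of Bensoussan and Yam [2]. There one finds the contraction for the population in a Hilbert space, the convexity of the action for short times, and the comparison with a translated curve; their abstract second order theory assumes data of class $C^2$ on that space. Adjoining a particle which feels the population without acting on it is standard in the probabilistic literature [5], [7], [13]. Lemma 1.2 uses the mechanism of the fibre contraction theorem of Hirsch and Pugh [10], on a scale of spaces as in [14]. Differentiating in $L^\infty$ while estimating in $L^2$ is the two-norm device of optimal control [11]. Much more general short time theories are now available: see [3] for Lipschitz solutions, and [13], where classical solutions are obtained through linearized forward-backward systems.

Section 1 sets up the calculus of regular maps, and section 2 applies it to the data. Section 3 constructs the minimizers, and section 4 derives the master equation. Beyond elementary analysis, we use only the contraction principle and the implicit function theorem.

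## §1. Preliminaries on regular maps

A *scale* $X$ is a triple of Banach spaces $X_\infty\subset X_2\subset X_1$ with continuous, dense inclusions; the norms are written $\|\cdot\|_p$. We shall use:

* $\mathbb R^n$, with three equal spaces;
* the spaces $L^p$ of a finite measure;
* products of scales, with the maximum norm;
* the spaces of curves $C^j(I,X_p)$, where $I$ is a compact interval.

The *jet* of a $C^2$ map $G$ is
$$jG(a,h,k)=\big(G(a),\ G'(a)h,\ G'(a)k+G''(a)[h,h]\big).$$
It sends the position, velocity and acceleration of a curve to those of the image curve. Hence
$$j(G_1\circ G_2)=jG_1\circ jG_2.\tag{1.1}$$

**Definition.** Let $X,Y$ be scales and let $O\subset X_2$ be open. A continuous map $G\colon O\to Y_2$ is *regular* if

(R1) it restricts to a Fréchet $C^2$ map from $O\cap X_\infty$ to $Y_\infty$;

(R2) the jet of this restriction extends to a continuous map $O\times X_2\times X_1\to Y_2\times Y_2\times Y_1$.

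A map defined for $t\in[-T,0]$ is called regular if it has a regular extension to an open interval of times.

By (R2) and polarization, $G'(a)h\in Y_2$ and $G''(a)[h,l]\in Y_1$ are defined and jointly continuous for $a\in O$ and $h,l\in X_2$. By density, the identities
$$G(a+h)-G(a)=\int_0^1G'(a+\theta h)h\,d\theta,\qquad G'(a+h)l-G'(a)l=\int_0^1G''(a+\theta h)[h,l]\,d\theta$$
hold on every segment in $O$. Thus $G'$ and $G''$ are the directional derivatives of $G$.

Suppose that $G$ is real-valued. Continuity at $(a,0,0)$ bounds the bilinear form $G''$ on $X_2\times X_2$, uniformly near $a$. So $G'\colon O\to X_2^*$ is locally Lipschitz, and $G$ is Fréchet $C^1$ on $O$. This proves the properties listed in the introduction.

**Lemma 1.1.** *The following maps are regular.*

*1) Compositions and pairs of regular maps, linear maps which are bounded for each $p$, and the product $(s,a)\mapsto sa$ on $\mathbb R\times X$.*

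*2) The superposition $a\mapsto\kappa\circ a$ on the scale $L^p$, if $\kappa\in C^2(\mathbb R^n,\mathbb R^m)$ is periodic or compactly supported.*

*3) The evaluation $(t,w)\mapsto w_t$, for $t$ interior to $I$ and $w\in C^2(I,X)$.*

*4) The map $w\mapsto G\circ w$ between spaces of continuous curves, if $G$ is regular.*

*5) The primitive $(s,a)\mapsto\int_0^sG(r,a)\,dr$, if $G$ is regular on $J\times O$ and $J$ is an open interval containing $0$.*

**Proof.** Point 1) follows from (1.1) and the definition.

In 2), (R1) holds because $\kappa''$ is bounded and uniformly continuous. The jet is $(\kappa(a),\ \kappa'(a)h,\ \kappa'(a)k+\kappa''(a)[h,h])$. Let $(a_n,h_n,k_n)$ converge in $L^2\times L^2\times L^1$. Then $h_n\otimes h_n$ converges in $L^1$, while $\kappa(a_n),\kappa'(a_n),\kappa''(a_n)$ are uniformly bounded and converge in measure. By dominated convergence, multiplication by such factors preserves convergence in $L^1$ and in $L^2$. This gives (R2).

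In 3), the first and second derivatives in the direction $(\alpha,v)$ are
$$\alpha\dot w_t+v_t\qquad\text{and}\qquad\alpha^2\ddot w_t+2\alpha\dot v_t .$$
They depend continuously on $(t,w)$ in operator norm, since $v_t$ and $\dot v_t$ are Lipschitz in $t$ uniformly on the unit ball of $C^2$. Thus evaluation is Fréchet $C^2$ for each $p$, which gives (R1) and (R2).

For 4), recall that by compactness of $I$ a continuous map induces a continuous map between spaces of continuous curves. Applied to $G'$ and $G''$ on $O\cap X_\infty$, together with Taylor's formula with integral remainder, this gives (R1), with the jet computed pointwise in time. Applied to the extension of $jG$, it gives (R2).

Point 5) follows from 1) and 4), because the primitive equals $s\int_0^1G(\theta s,a)\,d\theta$. ∎

We use the implicit function theorem in its usual form [1]: if $\Psi(a,z)$ is a $C^2$ map between Banach spaces and $\partial_z\Psi$ is invertible at a zero of $\Psi$, then the nearby zeros form the graph of a $C^2$ map $a\mapsto z(a)$.

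**Lemma 1.2.** *Let $A,X$ be scales, let $O\subset A_2$ be open, and let $\Phi\colon O\times X_2\to X_2$ be regular. Suppose that*
$$\|\Phi(a,z)-\Phi(a,\tilde z)\|_p\le\tfrac12\|z-\tilde z\|_p\qquad\text{for } p=1,2,\infty,\quad a\in O\cap A_\infty,\quad z,\tilde z\in X_\infty .$$
*Then for each $a\in O$ the map $\Phi(a,\cdot)$ has a unique fixed point $z(a)\in X_2$, and $a\mapsto z(a)$ is regular.*

**Proof.** By density, $\Phi(a,\cdot)$ is a $\frac12$-contraction of $X_2$ for all $a\in O$, and $\partial_z\Phi$ has norm at most $\frac12$ on $X_2$ and on $X_1$ at every point. In particular $z(a)$ exists and is unique.

If $a\in O\cap A_\infty$, then $\Phi(a,\cdot)$ also contracts $X_\infty$. So $z(a)\in X_\infty$ and $\mathrm{Id}-\partial_z\Phi$ is invertible on $X_\infty$. The implicit function theorem gives (R1).

By (1.1), the jet $(z,v,w)=jz(a,h,k)$ satisfies
$$z=\Phi(a,z),\qquad v=\Phi'(a,z)(h,v),\qquad w=\Phi'(a,z)(k,w)+\Phi''(a,z)[(h,v),(h,v)].$$
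These equations make sense for all $(a,h,k)\in O\times A_2\times A_1$. Taken in order, they are fixed point problems for $\frac12$-contractions of $X_2$, $X_2$ and $X_1$, each continuous in its parameters.

The fixed point $x_b$ of such a family $\Theta(b,\cdot)$ is continuous in $b$, because
$$\|x_b-x_c\|\le2\|\Theta(b,x_c)-\Theta(c,x_c)\|.$$
Solving the three equations therefore gives the extension required in (R2). ∎

## §2. The potential and the final condition

Let $E_p=\mathbb R^d\times L^p(Q,\mathbb R^d)$. A point $z=(y,\sigma)\in E_2$ consists of a test particle and a population. We define $f,g\colon E_2\to E_2$ by
$$f(z)=\big(\nabla\hat F(y,\sigma),\ \nabla\hat F(\sigma(\cdot),\sigma)\big),\qquad g(z)=\big(\nabla\hat u_0(y,\sigma),\ \nabla\hat u_0(\sigma(\cdot),\sigma)\big).$$
Their second components do not involve $y$.

**Lemma 2.1.** *Under the hypotheses of Theorem 1, the following holds.*

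*1) The maps $\hat{\mathcal F},\hat{\mathcal U}_0,\hat F,\hat u_0,f,g$ are regular, and $\hat F,\hat u_0$ are Fréchet $C^3$ on $E_\infty$.*

*2) There is $L\ge1$, depending only on bounds for the first and second derivatives of the data, such that $f$ and $g$ are bounded by $L$ in $E_\infty$ and are $L$-Lipschitz for each norm $\|\cdot\|_p$.*

*3) The second components of $f$ and $g$ are $D\hat{\mathcal F}(\sigma)$ and $D\hat{\mathcal U}_0(\sigma)$.*

**Proof.** Each map in 1) is built from superpositions with $\phi,U^0,U^1$ or their gradients, and from linear maps bounded for every $p$. The latter are maps such as $z\mapsto y-\sigma(x)$, $z\mapsto\sigma(x)-\sigma(x')$ and integration in one variable. So Lemma 1.1 applies. Superposition with a periodic $C^3$ function is $C^3$ on $L^\infty$, by uniform continuity of the third derivative.

Point 2) follows from the boundedness of $\nabla\phi,\nabla U^0,\nabla U^1$, from
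$$|\nabla\hat F(q,\sigma)-\nabla\hat F(\tilde q,\tilde\sigma)|\le\|\nabla^2\phi\|_\infty\big(|q-\tilde q|+\|\sigma-\tilde\sigma\|_1\big),$$
and from the analogous inequality for $\hat u_0$.

For 3), differentiate under the integral sign and use that $\nabla\phi$ and $\nabla U^1$ are odd. ∎

## §3. Minimizers for short times

From now on we assume the hypotheses of Theorem 1 and set
$$T=\frac1{10L},\qquad I=[-2T,2T].$$
The larger interval only serves to make $[-T,0]$ interior. For $|t|<2T$ and $\xi=(q,\psi)\in E_2$, consider the problem
$$\ddot z_s=-f(z_s)\quad(s\in I),\qquad\dot z_0=-g(z_0),\qquad z_t=\xi.\tag{3.1}$$

**Lemma 3.1.** *Problem (3.1) has a unique solution $z^{(t,\xi)}=(y,\sigma)\in C^2(I,E_2)$. Moreover:*

*1) the map $(t,\xi)\mapsto z^{(t,\xi)}\in C^2(I,E)$ is regular, and $\|\dot z_s\|_\infty\le2L$;*

*2) if $z=z^{(t,\xi)}$, then $z=z^{(s,z_s)}$ for all $|s|<2T$;*

*3) $\sigma$ does not depend on $q$;*

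*4) for $n\in\mathbb Z^d$, $\rho\in H$ and $\zeta\in L^2_{\mathbb Z}$, the solution with datum $(q+n,\psi\circ\rho+\zeta)$ is $(y+n,\sigma\circ\rho+\zeta)$.*

**Proof.** For $z\in C(I,E_2)$ put
$$P(z)_s=-s\,g(z_0)-\int_0^s(s-r)f(z_r)\,dr,\qquad\text{so that}\qquad\frac{d}{ds}P(z)_s=-g(z_0)-\int_0^sf(z_r)\,dr.$$
Then (3.1) is equivalent to
$$z=\Phi(t,\xi,z):=\xi+P(z)-P(z)_t.\tag{3.2}$$
By Lemmas 1.1 and 2.1, $P$ and $\Phi$ are regular with values in $C^2(I,E)$. Since $|s-t|\le4T$, in the norm of each $C(I,E_p)$ we have
$$\|\Phi(t,\xi,z)-\Phi(t,\xi,\tilde z)\|\le4TL(1+2T)\|z-\tilde z\|\le\tfrac12\|z-\tilde z\|.\tag{3.3}$$
Lemma 1.2 gives a unique fixed point, regular with values in $C(I,E)$. By (3.2) it is also regular with values in $C^2(I,E)$. The velocity bound follows from
$$\dot z_s=-g(z_0)-\int_0^sf(z_r)\,dr.\tag{3.4}$$

Points 2) and 4) follow from uniqueness, since the curves in question solve (3.1) with the stated data. Point 3) holds because the second component of (3.2) is by itself a contraction, in which neither $y$ nor $q$ appears. ∎

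We write $\sigma^{(t,\psi)}$ for the second component of the solution. The next lemma will show that both components are minimizers.

**Lemma 3.2.** *Let $t\in[-T,0]$. Let $V_s$, for $s\in[t,0]$, and $W$ be functions with $L$-Lipschitz gradients on a Hilbert space $\mathcal H$, with $V$ jointly continuous. On $AC([t,0],\mathcal H)$ define*
$$\mathcal A(\gamma)=\int_t^0\Big[\frac12|\dot\gamma_s|^2-V_s(\gamma_s)\Big]ds+W(\gamma_0).$$
*Let $\gamma$ be a $C^2$ curve with $\ddot\gamma_s=-\nabla V_s(\gamma_s)$ and $\dot\gamma_0=-\nabla W(\gamma_0)$. Then $\gamma$ is the unique minimizer of $\mathcal A$ among the curves starting from $\gamma_t$. Moreover, for every constant $h\in\mathcal H$,*
$$\mathcal A(\gamma+h)\le\mathcal A(\gamma)-\langle\dot\gamma_t,h\rangle+L|h|^2.\tag{3.5}$$

**Proof.** It is enough to consider curves $\gamma+\eta$ with $\dot\eta\in L^2$, since the others have infinite action. Expand $V_s$ and $W$ to first order and integrate $\langle\dot\gamma,\dot\eta\rangle$ by parts. The equations for $\gamma$ cancel all the linear terms but one:
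$$\mathcal A(\gamma+\eta)-\mathcal A(\gamma)=-\langle\dot\gamma_t,\eta_t\rangle+\frac12\int_t^0|\dot\eta_s|^2ds+R,\qquad|R|\le\frac L2(1+T)\sup|\eta|^2\le L\sup|\eta|^2.$$
Taking $\eta\equiv h$ gives (3.5).

If $\eta_t=0$, then $\sup|\eta|^2\le T\int_t^0|\dot\eta|^2$. Since $LT=\frac1{10}$, the difference of the actions is at least $\frac25\int_t^0|\dot\eta|^2$, which is positive unless $\eta=0$. ∎

**Lemma 3.3.** *Let $t\in[-T,0]$, $\xi=(q,\psi)$ and $(y,\sigma)=z^{(t,\xi)}$. Then $\sigma$ and $y$, restricted to $[t,0]$, are the unique minimizers in (1) and (2). The functions $\hat{\mathcal U}$ and $u$ are regular, and*
$$\nabla u(t,q,\psi)=-\dot y_t.\tag{3.6}$$

**Proof.** For $\sigma$, apply Lemma 3.2 in $M$ with $V_s=\hat{\mathcal F}$ and $W=\hat{\mathcal U}_0$. For $y$, lift the curves in (2) to $\mathbb R^d$ and apply it with $V_s=\hat F(\cdot,\sigma_s)$ and $W=\hat u_0(\cdot,\sigma_0)$. In both cases the hypotheses hold by Lemma 2.1 and (3.1).

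Thus $\hat{\mathcal U}$ and $u$ are the actions of $\sigma$ and $y$, and these actions are defined for all $|t|<2T$. We check their regularity with Lemma 1.1. The position $z_s$ is regular in $(s,t,\xi)$ by evaluation, and then so is the velocity $\dot z_s$, by (3.4).

Choose $\chi\in C^2_c(\mathbb R^d)$ with $\chi(v)=\frac12|v|^2$ for $|v|\le2L$. By the velocity bound, the two kinetic energies are $\chi(\dot y_s)$ and $\int_Q\chi(\dot\sigma_s(x))\,dx$. Hence both Lagrangians are regular in $(s,t,\xi)$. Taking primitives in $s$, setting $s=t$ and adding the final costs preserves regularity.

Finally, $\sigma$ does not depend on $q$, so $y+h$ competes in the problem defining $u(t,q+h,\psi)$. By (3.5),
$$u(t,q+h,\psi)\le u(t,q,\psi)-\dot y_t\cdot h+L|h|^2\qquad\text{for all }h\in\mathbb R^d.$$
Since $u$ is differentiable in $q$, this gives (3.6). ∎

## §4. The master equation

Fix $t\in[-T,0]$ and $\psi\in M$. We write $(Y_s(q),\sigma_s)$ for the solution of (3.1) with datum $(q,\psi)$. Each member of the population turns out to move like the test particle which starts from the same point.

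**Lemma 4.1.** *For all $s\in[-T,0]$ and $q\in\mathbb R^d$,*
$$\dot Y_s(q)=-\nabla u(s,Y_s(q),\sigma_s),\qquad\sigma_s=Y_s\circ\psi,\qquad\dot\sigma_s=\dot Y_s\circ\psi.$$

**Proof.** By point 2) of Lemma 3.1, the first formula is (3.6) with initial time $s$.

Put $w_s=Y_s\circ\psi$. Since $w_t=\psi$ and $|\dot Y|\le2L$, we have $w\in C(I,M)$. Write the first component of (3.2) at $q=\psi(x)$ and subtract the second component. Both contain the same $L$-Lipschitz fields $\nabla\hat F(\cdot,\sigma_r)$ and $\nabla\hat u_0(\cdot,\sigma_0)$, evaluated along $w(x)$ in one case and along $\sigma(x)$ in the other. As in (3.3), we get
$$\sup_I\|w_s-\sigma_s\|_M\le\tfrac12\sup_I\|w_s-\sigma_s\|_M.$$
Hence $w=\sigma$. The last formula follows by dominated convergence. ∎

**Lemma 4.2.** *The function $u$ satisfies (3).*

**Proof.** Let $y_s=Y_s(q)$. By point 2) of Lemma 3.1 and Lemma 3.3, for $s\in[-T,0]$ we have
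$$u(s,y_s,\sigma_s)=\int_s^0\Big[\frac12|\dot y_r|^2-\hat F(y_r,\sigma_r)\Big]dr+\hat u_0(y_0,\sigma_0).$$
Being regular and real-valued, $u$ is Fréchet $C^1$ on $[-T,0]\times\mathbb R^d\times M$. We may therefore differentiate at $s=t$:
$$\partial_tu+\nabla u\cdot\dot y_t+\langle Du,\dot\sigma_t\rangle_M=-\frac12|\dot y_t|^2+\hat F(q,\psi).$$
By Lemma 4.1, $\dot y_t=-\nabla u(t,q,\psi)$ and $\dot\sigma_t=-\nabla u(t,\psi(\cdot),\psi)$. Substituting these gives (3). ∎

**End of the proof of Theorem 1.** Point 1) is contained in Lemmas 3.1 and 3.3. The regularity in points 2) and 3) comes from Lemmas 2.1, 3.1 and 3.3, and the master equation is Lemma 4.2. The symmetries follow from point 4) of Lemma 3.1, because those transformations leave both actions unchanged. Point 5) follows from Lemmas 4.1 and 3.3, with the representative $\sigma_s(x)=Y_s(\psi(x))$.

For point 4), fix $s\in[-T,0]$. Let $S(q')$ be the position at time $t$ of the test particle in the solution which equals $(q',\sigma_s)$ at time $s$. By Lemma 3.1, the map $S\colon\mathbb R^d\to\mathbb R^d$ is $C^1$ and $S\circ Y_s=\mathrm{id}$. Hence $\psi=S\circ\sigma_s$.

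If $N\subset\mathbb R^d$ is Lebesgue null, so is $S(N)$. The set $\{\sigma_s\in N\}\subset\{\psi\in S(N)\}$ is then null whenever $\psi$ has an absolutely continuous law. It does not matter whether laws are taken on $\mathbb R^d$ or on $\mathbb T^d$, since $N$ is null exactly when $N+\mathbb Z^d$ is. ∎

The first two remarks below explain the correction to the statement of [4]. None of the three is used in the proof.

**Remark 1.** *A twice Fréchet differentiable function $G\colon M\to\mathbb R$ which is invariant under $L^2_{\mathbb Z}$ is constant.* Indeed, let $B\subset Q$ be measurable, let $e_i$ be a coordinate vector and let $h=1_Be_i$. Then $\pm h\in L^2_{\mathbb Z}$ and $\|h\|_M^2=|B|$. By Taylor's formula, as $|B|\to0$,
$$0=G(\psi+h)-G(\psi-h)=2\int_BDG(\psi)(x)\cdot e_i\,dx+o(|B|).$$
Shrinking $B$ to a Lebesgue point gives $DG(\psi)=0$. Since $\hat{\mathcal U}(0,\cdot)=\hat{\mathcal U}_0$, the Fréchet reading of [4, Theorem 1] fails whenever $\hat{\mathcal U}_0$ is not constant. The same applies to [4, Lemma 2.1].

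**Remark 2.** *The second directional derivative of $\psi\mapsto\sigma^{(t,\psi)}_0$ need not belong to $M$.* Take $\phi=U^1=0$, $U^0$ nonconstant and $t<0$. Then $Y_0$ is the inverse of $q\mapsto q-t\nabla U^0(q)$, so it is independent of $\psi$ and is not affine. Choose $q$ and $e$ with $Y_0''(q)[e,e]\ne0$, and a scalar function $\lambda\in L^2\setminus L^4$. At $\psi\equiv q$, the second derivative of $Y_0\circ\psi$ in the direction $\lambda e$ is $\lambda^2Y_0''(q)[e,e]$. This lies in $L^1$ but not in $L^2$.

**Remark 3.** If $\psi'$ and $\psi$ have the same law on $\mathbb T^d$, so do $Y_s\circ\psi'$ and $\sigma_s$, and they generate the same forces. Therefore $(Y_s(q),Y_s\circ\psi')$ solves (3.1) with datum $(q,\psi')$. It follows that $u$ and $\hat{\mathcal U}$ depend on $\psi$ only through its law, and so define functions of a probability measure on $\mathbb T^d$, as in [8].
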